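# Sharing Matrix-Vector Products in Multilevel Trace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilevel estimator of $\operatorname{tr}f(A)$ pays for each sample separately. We ask how small the variance can be made if samples may share matrix-vector products. For every compact set $K$ containing the spectrum and every analytic $f$, we determine the optimal rate in high dimension up to a polylogarithmic factor. The rate compares the oscillation of $f$ with an equilibrium measure, and the lower bound applies to all adaptive algorithms. For the trace of the inverse our bounds match up to absolute constants. For the log-determinant and the nuclear norm on a finite spectrum we find the exact constant. It follows that an optimally tuned multilevel estimator can need quadratically more products than the best algorithm.

## 1. Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric with eigenvalues in a known compact set $K$, and suppose that $A$ is available only through matrix-vector products (matvecs). Hallman and Troester [1] estimate $\operatorname{tr}f(A)$ by cutting a Chebyshev approximation of $f$ into levels and applying Hutchinson's method [2] to each level. If one sample of level $k$ has variance $V_k$ and cost $C_k$, then variance $\varepsilon^2$ costs

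$$\varepsilon^{-2}\Big(\sum_k\sqrt{V_kC_k}\Big)^2. \tag{1.1}$$

They minimize this expression over the levels by dynamic programming.

Like multilevel Monte Carlo in general [3], formula (1.1) assumes that $m$ samples cost $m$ times as much as one. The assumption looks harmless, since in high dimension the Krylov spaces of independent probes are almost orthogonal. This article examines it.

> Can the samples share their matvecs? If so, what takes the place of (1.1)?

Write $\mathcal E(q,d)$ for the infimum, over all randomized adaptive algorithms using $q$ matvecs, of the worst mean squared error over matrices of order $d$ with spectrum in $K$. Arithmetic is exact throughout.

### 1.1. Our approach

One pass of Horner's rule can solve many shifted systems $(A-\zeta_kI)x_k=z_k$ with unrelated right-hand sides. We therefore approximate $f$ by a rational function and give each pole its own probe. The length of the pass is governed by potential theory.

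Let $\mathcal J$ be a finite nonempty family of disjoint compact intervals of positive length. Let $\omega(\mathcal J)$ be the mass that the equilibrium measure of $K\cup\bigcup_{J\in\mathcal J}J$ gives to these intervals. Let $\operatorname{osc}_Jf$ be the oscillation of $f$ over the points of $K$ in the middle third of $J$, or zero if there are none. Define

$$W=\sup_{\mathcal J}\frac{\big(\sum_{J\in\mathcal J}\operatorname{osc}_Jf\big)^2}{|\mathcal J|\,\omega(\mathcal J)}. \tag{1.2}$$

For large $q$, and for $d$ between a multiple of $q^7$ and an exponential in $q$, we prove

$$\frac{Wd}{40\,q}\le\mathcal E(q,d)\le CL^4\,\frac{Wd}{q}. \tag{1.3}$$

Here $L$ is a logarithmic measure of the analyticity of $f$, independent of $q$ and $d$. Thus $Wd/\varepsilon^2$ replaces (1.1).

For $K=[-1,1]$, $W$ is comparable to the squared Hölder-$\frac12$ seminorm of $f(\cos\theta)$. If $K$ has capacity zero, then $\omega\equiv1$, and for every monotone $f$ we get $W=(\max_Kf-\min_Kf)^2$, however hard $f$ is to approximate by polynomials.

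### 1.2. Summary of contributions

- Theorems 3.4 and 4.4 prove (1.3) for every $K$ and every analytic $f$.
- Corollary 5.1 removes the logarithms for the trace of the inverse.
- Theorem 5.2 gives the exact constant for operator monotone $f$ and finite $K$. The number of distinct eigenvalues is added to the number of samples instead of multiplying it.
- Theorem 5.3 gives a problem that takes $3n+4$ matvecs, on which every multilevel or block Krylov estimator needs $\Omega(n^2)$.

### 1.3. Outline

Section 2 reviews earlier work and the tools we use. Section 3 constructs the estimator and Section 4 proves the lower bounds. Section 5 treats special cases, and Section 6 lists what remains open.

### 1.4. Notation

The letters $c,C$ denote positive absolute constants, while $c'>0$ may depend on $f$, $K$ and other fixed data. Their values may change between occurrences. We write $|J|$ for the length of an interval, $\|\cdot\|_F$ for the Frobenius norm, and $\widehat{\mathbb C}$ for the Riemann sphere.

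## 2. Background

### 2.1. Earlier work

Lower bounds for estimating $\operatorname{tr}A$ appear in [4, 5]. Chewi et al. [6] showed that $q$ adaptive matvecs with a rotationally invariant matrix can be simulated by $O(q^2)$ block Krylov matvecs. Building on this, Dereziński, Epperly and Meyer [7] proved, for general $f$ and $K$, that the degree of polynomial approximation bounds from below the cost of reaching the accuracy of one Hutchinson sample. Related bounds hold for spectral densities [8] and, in terms of Green's functions, for a single linear system [9]. These results do not determine the cost of many samples. Our Lemma 4.1 is a version of the simulation in [6] that avoids its quadratic loss.

Shifted systems with unrelated right-hand sides are usually treated by block methods and recycling [10]. The identity behind Lemma 3.1 is a vector form of the usual shifted Krylov identity, and is related to polynomial methods for Sylvester equations [11, 12]. Assigning each source its own frequency is an established idea in seismic imaging [13]. Our rational approximation uses Dyn'kin's method of pseudoanalytic extension [14].

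### 2.2. Potential theory

We use standard facts from [15]. The equilibrium measure $\mu_E$ of a compact set $E$ of positive capacity is the hitting distribution of planar Brownian motion started at $\infty$. Hence $\omega(\mathcal J)$ increases when the intervals grow and decreases when $K$ grows. If $K$ and the intervals lie in $[-R,R]$, comparison with the arcsine law gives

$$\omega(\mathcal J)\ge\frac1{\pi R}\sum_J|J|. \tag{2.1}$$

In particular, $W$ is finite for Lipschitz $f$.

The closed real $\eta$-neighborhood $K_\eta$ of $K$ is a finite union of intervals. As $\eta\to0$, the value of $\omega(\mathcal J)$ for $K_\eta$ tends to its value for $K$. If $E$ is a finite union of intervals, the Green's function $g(z,\zeta)$ of $\widehat{\mathbb C}\setminus E$ is symmetric, vanishes continuously on $E$, and satisfies

$$g(z,\infty)=\int\log|z-t|\,d\mu_E(t)-\log\operatorname{cap}E. \tag{2.2}$$

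### 2.3. Statistical tools

For real symmetric $B$ and a Rademacher vector $z$, the variable $z^TBz$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2$. Let $\Xi$ denote a symmetric matrix with independent centered Gaussian entries, of variance 2 on the diagonal and 1 above it. Then $\operatorname{tr}(B\Xi)$ has variance $2\|B\|_F^2$.

**Theorem 2.1 (Bubeck/Ding/Eldan/Rácz [16]).** *The total variation distance between a $k\times k$ standard Wishart matrix with $b$ degrees of freedom and $bI+\sqrt b\,\Xi$ tends to zero as $b/k^3\to\infty$.*

**Theorem 2.2 (van Trees; see [17]).** *Suppose that a regular model has Fisher information at most $\mathcal I$ for $h\in[-H,H]$. Under the prior density $H^{-1}\cos^2(\pi h/2H)$, every estimator of $h$ has mean squared error at least $(\mathcal I+\pi^2/H^2)^{-1}$.*

## 3. Trace estimation with shared products

### 3.1. Many solves from one recurrence

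**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_s\notin K$ be distinct simple zeros of a polynomial $\chi$, and let $z_1,\dots,z_s\in\mathbb R^d$. With $\deg\chi$ matvecs, or twice as many for complex data, one can compute vectors $x_k$ such that*

$$(A-\zeta_kI)x_k=z_k-e,\qquad e=\sum_{j=1}^s\frac{\chi(A)(A-\zeta_jI)^{-1}z_j}{\chi'(\zeta_j)}.$$

*Proof.* Expand the vector polynomial

$$y(x)=\sum_j\frac{\chi(x)}{\chi'(\zeta_j)(x-\zeta_j)}z_j=\sum_{i=0}^ny_ix^i,\qquad n=\deg\chi-1.$$

It satisfies $y(\zeta_k)=z_k$. Compute $h_n=y_n$ and $h_i=y_i+Ah_{i+1}$, so that $h_0=e$. The sum $(A-\zeta I)\sum_{i\ge1}\zeta^{i-1}h_i$ telescopes to $e-y(\zeta)$. Take $x_k=-\sum_{i\ge1}\zeta_k^{i-1}h_i$. ∎

### 3.2. Cost estimates

We need a polynomial $\chi$ of low degree that makes $e$ small. In this subsection $K$ is a finite union of intervals, with Green's function $g$.

**Lemma 3.2.** *Let $D_1,\dots,D_s$ be disjoint closed discs missing $K$, with centers $\xi_j$, radii $\rho_j$ and weights $w_j>0$. Suppose that*

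$$\sum_jw_j\,g(z,\xi_j)<N\,g(z,\infty)\qquad\text{on }\bigcup_j\partial D_j. \tag{3.1}$$

*Place $m_j=\lceil mw_j\rceil$ equispaced nodes on $\partial D_j$, and give each node $\zeta_k$ a Rademacher vector $z_k$. For large $m$, uniformly in $A$ and $d$, all the numbers $z_k^T(A-\zeta_kI)^{-1}z_k$ can be computed to within $de^{-c'm}$ using $2(Nm+s)$ matvecs.*

*Proof.* Let $u=Ng(\cdot,\infty)-\sum_jw_jg(\cdot,\xi_j)$, which vanishes on $K$. By the minimum principle, $u\ge0$ outside the discs. It therefore satisfies the sub-mean inequality at points of $K$ and is subharmonic on $\mathbb C$. Its Riesz representation is

$$u(z)=u_0+\sum_jw_j\log|z-\xi_j|+\int\log|z-t|\,d\sigma(t),$$

where $u_0$ is constant and $\sigma$ is a positive measure on $K$ of mass $N-\sum_jw_j$.

Choose monic polynomials $R_m$ of degree $\lfloor m\sigma(K)\rfloor$, with zeros in $K$, whose zero counting measures divided by $m$ converge weakly to $\sigma$. Take as nodes the points $\xi_j+\rho_je^{2\pi ik/m_j}$, and set

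$$\chi(z)=R_m(z)\prod_j\big((z-\xi_j)^{m_j}-\rho_j^{m_j}\big).$$

Then $\deg\chi\le Nm+s$. The discs are disjoint and miss $K$, so

$$m^{-1}\log|\chi'(\zeta_k)|=u(\zeta_k)-u_0+o(1)$$

uniformly over the nodes. Upper semicontinuity of the logarithmic kernel gives $m^{-1}\max_K\log|\chi|\le-u_0+o(1)$. Since $u$ has a positive minimum on the circles, $\max_K|\chi|/|\chi'(\zeta_k)|$ is exponentially small in $m$. Apply Lemma 3.1. ∎

The next lemma will connect (3.1) with $\omega$. For an interval $J$ with midpoint $x_J$, let $B_J$ be the closed disc of radius $|J|/2$ about $\xi_J=x_J\pm i|J|$. Either sign may be chosen for each $J$.

**Lemma 3.3.** *If $v\ge0$ is superharmonic on $\widehat{\mathbb C}\setminus K$ and $v\ge1$ on $B_J$ for every $J\in\mathcal J$, then $v(\infty)\ge c\,\omega(\mathcal J)$.*

*Proof.* Let $E=K\cup\bigcup J$. In the domain $\widehat{\mathbb C}\setminus E$, let $G$ be the Green's function and $h_J$ the harmonic measure of $J$. Comparison with $\widehat{\mathbb C}\setminus J$ gives $G(\cdot,\xi_J)\le C_0$ outside $B_J$, with $C_0$ absolute. Comparison with a half-plane gives $h_J\ge c$ on $B_J$. By the maximum principle, $\min\{G(\cdot,\xi_J),C_0\}\le Ch_J$.

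Let $u$ be the sum of these truncated Green's functions. Since $\sum_Jh_J\le1$, we have $u\le C$. The function $u$ vanishes on $E$ and is harmonic off $E\cup\bigcup B_J$, so $u\le Cv$. Finally, (2.2) and $G(x_J,\infty)=0$ give

$$u(\infty)=\sum_J\frac12\int\log\Big(1+\frac{|J|^2}{(x_J-t)^2}\Big)d\mu_E(t)\ge\frac{\log5}{2}\,\omega(\mathcal J).\qquad∎$$

### 3.3. Selecting the levels

The problem is unchanged by an affine change of variable, and both $W$ and $\mathcal E$ are quadratic in $f$. We may therefore normalize as follows.

**Theorem 3.4.** *Let $K\subset[-1,1]$ be compact. Let $f$ be holomorphic, with $|f|\le M$, within distance $r\le1$ of $K$. Suppose that $f$ is real on $K$ with $\max_Kf-\min_Kf=1$, and put $L=\log(4M/r)$. For all sufficiently large $q$ and all $d$,*

$$\mathcal E(q,d)\le CL^4\,\frac{Wd}{q}+d^2e^{-c'q}.$$

*Proof.* The family $\{[-3,3]\}$ shows that $W\ge1$. Set $\ell_0=c(r/M)^2$ with $c$ small.

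*Step 1: the levels.* Take a Whitney decomposition of $\mathbb C\setminus K$ into dyadic squares $Q$ [18, Ch. VI], with centers $\xi_Q$ and diameters $\ell_Q$. Subdivide so that $10\ell_Q\le\operatorname{dist}(Q,K)\le C\ell_Q$. Let $\varphi_Q$ be the associated partition of unity, so that $|\nabla\varphi_Q|\le C/\ell_Q$.

Let $x_Q\in K$ be a point nearest to $Q$, except that all squares with $\ell_Q\ge1$ use one fixed point of $K$. Let $J_Q$ be the interval of length $C_1\ell_Q$ centered at $x_Q$. The absolute constant $C_1$ is so large that the middle third of $J_Q$ contains $x_{Q'}$ whenever $\varphi_{Q'}$ is not identically zero on $Q$. Put

$$a_Q=\operatorname{osc}_{J_Q}f+\sqrt{\ell_0}.$$

Define $F=\sum_Q\varphi_QF_Q$, where $F_Q=f$ if $\ell_Q<\ell_0$ and $F_Q$ is the constant $f(x_Q)$ otherwise. Then $F$ extends smoothly across $K$, equals $f$ near $K$, and is constant near $\infty$. Thus $\bar\partial F$ is supported on squares with $c\ell_0\le\ell_Q\le C$. Call these squares *active*. They are finite in number and have $O(L)$ different sizes.

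On $Q$ we have

$$\bar\partial F=\sum_{Q'}\big(F_{Q'}-f(x_Q)\big)\bar\partial\varphi_{Q'}.$$

Since $|f'|\le2M/r$ within distance $r/2$ of $K$, it follows that $|\bar\partial F|\le Ca_Q/\ell_Q$ on $Q$. For $x\in K$, the Cauchy–Pompeiu formula gives

$$f(x)=F(\infty)+\sum_{Q\text{ active}}f_Q(x),\qquad f_Q(x)=\frac1\pi\int_Q\frac{\bar\partial F(\zeta)}{x-\zeta}\,d\mathrm{Area}(\zeta).$$

The functions $f_Q$ are our levels.

*Step 2: the variance.* Let $D_Q$ be the closed disc of radius $\ell_Q$ about $\xi_Q$. Then $|f_Q|\le Ca_Q$ on $\partial D_Q$. Place $m_Q=\lceil ma_Q^2\rceil$ equispaced nodes $\zeta_k$ on this circle, with weights $\beta_k=f_Q(\zeta_k)(\zeta_k-\xi_Q)/m_Q$. The sum $\sum_k\beta_k/(x-\zeta_k)$ is the trapezoidal rule for the Cauchy integral of $f_Q$. It therefore approximates $f_Q$ on $K$ with an error exponentially small in $m$.

Summing over the nodes of all active squares, with independent Rademacher vectors $z_k$, define

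$$\Gamma=dF(\infty)+\operatorname{Re}\sum_k\beta_k\,z_k^T(A-\zeta_kI)^{-1}z_k.$$

For large $m$ its bias is at most $de^{-c'm}$. Its variance satisfies

$$\operatorname{Var}\Gamma\le\frac{Cd}{m}\max_{x\in K}\sum_{Q\text{ active}}\frac{\ell_Q^2}{|x-\xi_Q|^2}\le\frac{CLd}{m}. \tag{3.2}$$

For the last inequality, note that the squares of a given size $\ell$ lie within $C\ell$ of the real axis and at least $10\ell$ from $x$. Each size therefore contributes $O(1)$.

*Step 3: the cost.* Let $S$ be a set of active squares whose intervals $J_Q$ are disjoint, and write $\omega(S)$ for $\omega(\{J_Q\}_{Q\in S})$. By (2.1), $\omega(S)\ge c|S|\ell_0$. Together with (1.2) and $W\ge1$, this gives

$$\Big(\sum_{Q\in S}a_Q\Big)^2\le CW|S|\,\omega(S). \tag{3.3}$$

Choose $\eta$ smaller than every active $\ell_Q$, and so small that replacing $K$ by $K_\eta$ at most halves each of the finitely many numbers $\omega(S)$. Let $g$ be the Green's function for $K_\eta$. Each disc $D_Q$ meets boundedly many others, so the discs split into $O(1)$ groups of disjoint discs. We verify (3.1) for each group, with weights $a_Q^2$.

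Fix $z$ on a circle of the group and put $v=g(\cdot,z)/g(\infty,z)$. This function is positive and superharmonic off $K_\eta$, is harmonic inside the discs of the group, and has $v(\infty)=1$. By Harnack's inequality, $v\ge v(\xi_Q)/3$ on the disc of radius $\ell_Q/2$ about $\xi_Q$.

Choose $B_{J_Q}$ on the same side of the real axis as $\xi_Q$. It can be joined to $\xi_Q$ by a path of length $O(\ell_Q)$ that stays at least $\ell_Q$ from $K_\eta$. The minimum principle then gives $v\ge c\,v(\xi_Q)$ on $B_{J_Q}$.

Sort the squares into classes by size, by $a_Q\in[a,2a)$, and by $\max\{1,v(\xi_Q)\}\in[t,2t)$, where $a$ and $t$ are powers of two. Split each class into $O(1)$ sets $S$ with disjoint intervals. Lemma 3.3 gives $t\,\omega(S)\le C$ when $t>1$, and this is trivial when $t=1$. By (3.3),

$$\sum_{Q\in S}a_Q^2\,v(\xi_Q)\le8|S|a^2t\le CW.$$

Moreover $t\le C/\omega(S)\le C/\ell_0$ and $\sqrt{\ell_0}\le a_Q\le2$, so there are $O(L^3)$ classes. Hence (3.1) holds with $N=CL^3W$.

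By Lemma 3.2, a budget of $q$ matvecs evaluates $\Gamma$ to within $de^{-c'm}$ for $m=\lfloor cq/N\rfloor$. Substituting in (3.2) finishes the proof. ∎

## 4. Lower bounds for adaptive algorithms

### 4.1. What an algorithm observes

A *search sequence* is a chain of subspaces of $\mathbb R[x]^q$ of the form

$$\mathcal M_0=\mathbb R^q,\qquad \mathcal M_t=\mathcal M_{t-1}+\mathbb R\,x\phi_t,\qquad\phi_t\in\mathcal M_{t-1},\quad1\le t\le q.$$

A symmetric matrix polynomial $P$ is *observable* if, for some search sequence, it is a linear combination of the matrices $\phi\psi^T+\psi\phi^T$ with $\phi,\psi\in\mathcal M_q$.

Let $\Lambda$ be a diagonal matrix of order $d\ge2q$, and let $w_1,\dots,w_q$ be independent standard Gaussian vectors. Put $\hat\phi=\sum_j\phi^{(j)}(\Lambda)w_j$, where $\phi^{(j)}$ is the $j$th entry of $\phi$. The *Gram data* of $\mathcal M_t$ are the numbers $\hat\phi^T\hat\psi$ for $\phi,\psi\in\mathcal M_t$.

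**Lemma 4.1.** *For each algorithm using $q$ matvecs there is a randomized procedure, not depending on $\Lambda$, with the following property. It chooses $\phi_t$ from the Gram data of $\mathcal M_{t-1}$. From the Gram data of $\mathcal M_q$ it produces an output distributed as that of the algorithm on $O\Lambda O^T$, where $O$ is Haar orthogonal.*

*Proof.* We reveal $O$ gradually. At each stage the procedure knows $O\hat\phi$ for all $\phi$ in some subspace of $\mathcal M_t$ involving only the Gaussian vectors used so far. Let $\hat S$ be the span of these $\hat\phi$, and let $S=O\hat S$. Given the history, $O$ is Haar distributed among the extensions of this partial isometry.

Suppose the algorithm queries $v$. If $v\notin S$, the preimage of its normalized component orthogonal to $S$ is uniform on the unit sphere of $\hat S^\perp$. Realize this preimage as the normalized projection of an unused $w_j$, and enlarge $S$ and $\hat S$. Now $O^Tv=\hat\phi_t$, where $\phi_t\in\mathcal M_{t-1}$ is computable from Gram data.

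The response is $O\widehat{x\phi_t}$. The Gram data of $\mathcal M_t$ determine the component of $\widehat{x\phi_t}$ in $\hat S$ and the length of the remainder. If the remainder is nonzero, its image points in a uniform direction in $S^\perp$. The procedure draws this direction itself and enlarges the two subspaces again. ∎

**Proposition 4.2.** *Let $\mu$ be a probability measure on $K$. Let $\nu$ be a signed measure of total mass zero, with integer weights on finitely many atoms of $\mu$. Suppose that every observable $P$ satisfies*

$$\Big(\int\operatorname{tr}P\,d\nu\Big)^2\le\gamma q\int\|P\|_F^2\,d\mu. \tag{4.1}$$

*For every $\eta>0$ there is $C_*=C_*(\mu,\nu,\gamma,\eta)$ such that*

$$\mathcal E(q,d)\ge(1-\eta)\frac{2d}{\gamma q}\Big(\int f\,d\nu\Big)^2\qquad\text{whenever }d\ge C_*q^7.$$

*If (4.1) holds only for the search sequences generated by some class of algorithms, the conclusion holds for that class.*

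*Proof.* We may assume that $\int f\,d\nu\ne0$ and that $\eta$ is small.

We first discretize $\mu$. The polynomial $\|P\|_F^2$ has degree at most $4q$. By Carathéodory's theorem, the part of $\mu$ off $\operatorname{supp}\nu$ can be replaced by a measure on at most $4q+1$ points of $K$ with the same moments up to that degree. Round its weights up to multiples of $1/N$, where $N=\lceil(4q+1)/\eta\rceil$. This adds mass at most $\eta$.

For each unit of mass $1/N$, take a group of $\lfloor(1-2\eta)d/N\rfloor$ eigenvalues at the corresponding point. Divide the remaining eigenvalues into one group for each $x\in\operatorname{supp}\nu$, of size at least $(1-2\eta)\mu(\{x\})d$. If group $i$ has size $b_i$ and location $x_i$, then

$$\sum_ib_i\|P(x_i)\|_F^2\ge(1-3\eta)\,d\int\|P\|_F^2\,d\mu. \tag{4.2}$$

Let $\nu_i$ be the weight of $\nu$ for groups of the second kind, and zero for the others. For integers $h$, let $\Lambda_h$ have group sizes $b_i+h\nu_i$, so that

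$$\operatorname{tr}f(\Lambda_h)=\operatorname{tr}f(\Lambda_0)+h\int f\,d\nu.$$

We use $|h|\le H+1$, where

$$\mathcal I=\frac{\gamma q}{2(1-3\eta)d},\qquad H^2=\frac{\pi^2}{\eta\,\mathcal I}.$$

The Gram data have the form $\sum_i\operatorname{tr}(P(x_i)G_i)$, where the $G_i$ are independent $q\times q$ Wishart matrices with $b_i+h\nu_i$ degrees of freedom. Compare these with the Gaussian model

$$\widetilde G_i=(b_i+h\nu_i)I+\sqrt{b_i}\,\Xi_i,\qquad h\in[-H,H].$$

The matrices for groups of the first kind are the diagonal blocks of one Wishart matrix of order $O_\eta(q^2)$ with $\Theta_\eta(d/q)$ degrees of freedom. Theorem 2.1 applies to this matrix and to each of the remaining $G_i$. Rounding $h$ to an integer and replacing $\sqrt{b_i+h\nu_i}$ by $\sqrt{b_i}$ cost $O(\sqrt{q/d})$ in total variation. Thus, for any $\delta>0$, the two models are within $\delta$ uniformly in $h$ once $C_*$ is large.

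Run the procedure of Lemma 4.1 in the Gaussian model, stopping with an arbitrary output if the data are not valid Gram data. The procedure observes adaptively chosen linear functionals of a Gaussian vector whose mean is affine in $h$. Orthonormalize the functionals as they are chosen. Each new observation is then conditionally normal with variance one, and the conditional Fisher informations add up to

$$\sup_P\frac{\big(\int\operatorname{tr}P\,d\nu\big)^2}{2\sum_ib_i\|P(x_i)\|_F^2},$$

where $P$ ranges over the polynomials observable from the final space $\mathcal M_q$. By (4.1) and (4.2), this is at most $\mathcal I$.

Theorem 2.2 now bounds the risk of estimating $h$ below by $1/((1+\eta)\mathcal I)$. An estimate of the trace yields an estimate of $h$, which we clip to $[-H-1,H+1]$. Returning to the Wishart model changes its risk by $O(\delta H^2+H)$. This is at most $\eta/\mathcal I$ for small $\delta$ and large $C_*$. Renaming $\eta$ gives the claim. ∎

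### 4.2. A determinant inequality

The trace of an observable polynomial is a sum of $q$ entries, each of which may have high degree. Its minors, however, are strongly constrained. Write $P=\Phi Y\Phi^T$, where $Y$ is constant, $\Phi=[I,\ xV]$ and $V=[\phi_1,\dots,\phi_q]$. By the definition of a search sequence, $V=B(I-xT)^{-1}$ for a constant matrix $B$ and a constant strictly upper triangular matrix $T$.

Since $\det(I-xT)=1$, every minor of $xV$ equals

$$\pm\det\begin{pmatrix}I-xT&S\\ xB'&0\end{pmatrix},$$

where $B'$ consists of rows of $B$ and $S$ selects columns. Only $q$ columns involve $x$, so every minor of $\Phi$ has degree at most $q$. By the Cauchy–Binet formula, every minor of $P$ has degree at most $2q$. Consequently

$$\deg\det(I+i\tau P)\le2q\qquad\text{for all }\tau\in\mathbb R. \tag{4.3}$$

**Lemma 4.3.** *Fix a family $\mathcal J$ and points $x_J,y_J\in K$ in the middle third of each $J$. There is a positive measure $\sigma$ on $K$, of mass at most $|\mathcal J|$, with the following property. Put $\tilde\mu=\sum_J(\delta_{x_J}+\delta_{y_J})+\pi\sigma$. If $P$ is a real symmetric matrix polynomial with $\deg\det(I+i\tau P)\le N$ for all real $\tau$, then*

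$$\Big(\sum_J|\operatorname{tr}P(y_J)-\operatorname{tr}P(x_J)|\Big)^2\le2\pi N\omega(\mathcal J)\int\|P\|_F^2\,d\tilde\mu.$$

*Proof.* Let $U$ be the union of the middle thirds, and let $K'$ be the closure of $K_\eta\setminus\bigcup J$. Let $h$ be harmonic on $\widehat{\mathbb C}\setminus(U\cup K')$, equal to 1 on $U$ and to 0 on $K'$. A Brownian path that reaches $U$ before $K'$ first meets $K\cup\bigcup J$ in one of the intervals. Hence $h(\infty)\le\omega(\mathcal J)$.

The Riesz representation of $h$ is

$$h(\zeta)=h(\infty)+\int\log|\zeta-t|\,d(\sigma-\sigma_-)(t), \tag{4.4}$$

where $\sigma$ and $\sigma_-$ are positive measures of equal mass on $K'$ and $U$. The means of $h$ over the circles of radii $|J|/6$ and $|J|/2$ about the midpoint of $J$ differ by $\sigma_-(J)\log3$. Since $0\le h\le1$, we get $\sigma_-(J)<1$. Thus $\sigma$ has mass at most $|\mathcal J|$.

Let $p=\det(I+i\tau P)$ with $\tau>0$. On the real line, $\operatorname{tr}\arctan(\tau P)$ is a continuous argument of $p$, and

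$$0\le\log|p|\le\tfrac12\tau^2\|P\|_F^2,\qquad|\arg p-\tau\operatorname{tr}P|\le\tfrac12\tau^2\|P\|_F^2. \tag{4.5}$$

A zero $\zeta$ of $p$ contributes to the variation of $\arg p$ on $U$ at most the angle that $U$ subtends at $\zeta$. This angle is $\pi$ times the harmonic measure of $U$ in a half-plane, so it is at most $\pi h(\zeta)$. Summing (4.4) over the zeros, and using $\log|p|\ge0$ on $U$, we obtain

$$\sum_J|\arg p(y_J)-\arg p(x_J)|\le\pi N\omega(\mathcal J)+\pi\int\log|p|\,d\sigma.$$

By (4.5),

$$\tau\sum_J|\operatorname{tr}P(y_J)-\operatorname{tr}P(x_J)|\le\pi N\omega(\mathcal J)+\frac{\tau^2}{2}\int\|P\|_F^2\,d\tilde\mu.$$

Optimizing over $\tau$ gives the inequality with $\sigma$ supported on $K_\eta$. A weak limit point as $\eta\to0$ is supported on $K$ and satisfies the same inequality. ∎

**Theorem 4.4.** *Let $K$ be compact and let $f$ be real and continuous on $K$, with $W<\infty$. There is $C_*=C_*(f,K)$ such that $\mathcal E(q,d)\ge Wd/(40q)$ whenever $d\ge C_*q^7$.*

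*Proof.* Assume $W>0$. Choose a family attaining at least $0.9W$ in (1.2), and discard intervals of zero oscillation, which cannot lower the ratio. Choose $x_J,y_J$ with $f(y_J)-f(x_J)=\operatorname{osc}_Jf$. Let $\nu=\sum_J(\delta_{y_J}-\delta_{x_J})$, and let $\mu$ be the normalization of $\tilde\mu$.

The mass of $\tilde\mu$ is at most $(2+\pi)|\mathcal J|$. By (4.3) and Lemma 4.3, inequality (4.1) holds with $\gamma=65|\mathcal J|\omega(\mathcal J)$. Apply Proposition 4.2 with $\eta=0.05$. ∎

## 5. Special cases

### 5.1. The trace of the inverse

**Corollary 5.1.** *Let $K\subset[1,\infty)$ be compact with $1,2\in K$. Let $f(x)=1/x$ and $\omega=\omega(\{[0,3]\})$. For large $q$ and $d\ge C_*q^7$,*

$$\frac{d}{160\,\omega q}\le\mathcal E(q,d)\le\frac{Cd}{\omega q}+d^2e^{-c'q}.$$

*Proof.* The lower bound follows from Theorem 4.4, since $W\ge1/(4\omega)$. For the upper bound, use the single disc $|\zeta|\le1/2$ with weight one. As in Step 3 of the proof of Theorem 3.4, Lemma 3.3 gives $v(0)\le C/\omega$. Hence (3.1) holds for $K_\eta$ with $N=C/\omega$.

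The real part of the average of the $m$ numbers $z_k^T(A-\zeta_kI)^{-1}z_k$ has variance at most $8d/m$. Its mean is $\operatorname{tr}\big(A^{m-1}(A^m-2^{-m}I)^{-1}\big)$, which is within $2^{1-m}d$ of $\operatorname{tr}A^{-1}$. Apply Lemma 3.2. ∎

One sample therefore costs $\Theta(1/\omega)$ matvecs. This is $\Theta(\sqrt\kappa)$ for $K=[1,\kappa]$, and $\Theta(1)$ for sets of capacity zero and their sufficiently small neighborhoods.

### 5.2. Finite spectra

The next result covers $\log x$, $\sqrt x$ and $-1/x$, and hence the log-determinant, the nuclear norm and the trace of the inverse.

**Theorem 5.2.** *Let $K\subset(0,\infty)$ have $n\ge2$ points, with minimum $a$ and maximum $b$. Let $f$ be operator monotone on $(0,\infty)$, and put $\Delta=f(b)-f(a)$. For all $q>2n$ and all $d$,*

$$\mathcal E(q,d)\le\frac{\Delta^2d}{2(q-2n)}.$$

*For every $\eta>0$, we have $\mathcal E(q,d)\ge(1-\eta)\Delta^2d/(2q)$ whenever $d\ge C_*(\eta)q^7$.*

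*Proof.* Assume $\Delta>0$. For $s\in[0,\infty]$ let

$$r_s(x)=\frac{(x-a)(b+s)}{(b-a)(x+s)}-\frac12,$$

so that $|r_s|\le\frac12$ on $K$. By Löwner's theorem [19, Ch. V], $f=\text{const}+\int r_s\,d\varrho(s)$ for a positive measure $\varrho$ of mass $\Delta$. The restrictions $r_s|_K$ lie in an affine space of dimension $n-2$. By Carathéodory's theorem, we may assume on $K$ that $\varrho$ has at most $n-1$ atoms $s_i$, with weights $\varrho_i$.

Put $m=q-2n$, and estimate $\operatorname{tr}r_{s_i}(A)$ from $m_i=\lceil m\varrho_i/\Delta\rceil$ independent Rademacher probes. The resulting estimator is unbiased, with variance at most

$$\sum_i\frac{\varrho_i^2d}{2m_i}\le\frac{\Delta^2d}{2m}.$$

Now perturb the shifts so that each probe has its own finite shift $s_k>0$. This changes the mean squared error by an arbitrarily small amount. Apply Lemma 3.1 with

$$\chi(x)=\prod_{\lambda\in K}(x-\lambda)\prod_k(x+s_k).$$

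Here $\chi(A)=0$, so all the solves are exact, and $\deg\chi\le q$.

For the lower bound, let $P=\Phi Y\Phi^T$ be observable. The matrix $\Phi(b)-\Phi(a)$ has rank at most $q$, and the quadratic form of $X=P(b)-P(a)$ vanishes on its left null space. Hence $X$ has at most $q$ eigenvalues of each sign, and

$$(\operatorname{tr}X)^2\le q\|X\|_F^2\le2q\big(\|P(a)\|_F^2+\|P(b)\|_F^2\big).$$

Apply Proposition 4.2 with $\mu=\frac12(\delta_a+\delta_b)$, $\nu=\delta_b-\delta_a$ and $\gamma=4$. ∎

The eigenvalues need not be known in advance. The Lanczos process started from a Gaussian vector finds them almost surely with at most $n$ further matvecs.

### 5.3. Comparison with multilevel estimators

Say that an algorithm has *separate probes* if it draws $z_1,\dots,z_q$ independently of $A$ and queries only vectors $A^kz_j$ that it already holds. It may choose its queries adaptively and process the results in any way. This class covers the estimator of [1], including its automatic level selection, as well as stochastic Lanczos quadrature and block Lanczos.

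**Theorem 5.3.** *For each $n\ge2$ there is a set $K_n\subset[1,n^2]$ of at most $n+2$ points, containing 1 and 2, with the following property. For every $f$ and all $d\ge C_*(n)q^7$, every algorithm with separate probes has worst-case mean squared error at least*

$$\frac{n\,d}{60\,q}\,\big(f(2)-f(1)\big)^2.$$

*Proof.* Apply Lemma 4.3 to $K=[1,n^2]$ and $\mathcal J=\{[0,3]\}$, for which $\omega=\frac2\pi\arcsin(\sqrt3/n)\le\sqrt3/n$. Every real scalar polynomial $p$ of degree at most $2k$ then satisfies

$$(p(2)-p(1))^2\le\frac{22k}{n}\int p^2\,d\tilde\mu. \tag{5.1}$$

If $\sigma$ has more than $n$ support points, replace it by its $n$-point Gauss rule. Inequality (5.1) survives for $2k<n$ by exactness. For $2k\ge n$ it is trivial, because $\tilde\mu\ge\delta_1+\delta_2$. Let $K_n$ be the support of the new $\tilde\mu$.

In the simulation of Lemma 4.1, realize the preimages of all the probes before the first query. Every $\phi_t$ is then a monomial times a constant vector. It follows that $\mathcal M_q=\bigoplus_kx^kS_k$ for subspaces $\mathbb R^q=S_0\supseteq S_1\supseteq\cdots$ with $\sum_{k\ge1}\dim S_k\le q$.

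In an orthonormal basis adapted to these subspaces, every observable $P$ has $\deg P_{jj}\le2k_j$ with $\sum_jk_j\le q$. Apply (5.1) to each $P_{jj}$ and use the Cauchy–Schwarz inequality. After normalizing $\tilde\mu$, this gives (4.1) with $\nu=\delta_2-\delta_1$ and $\gamma=114/n$. Apply Proposition 4.2 with $\eta=0.05$. ∎

For example, consider estimating $\operatorname{tr}A^{-1}$ on $K_n$ with mean squared error $d/(2n)$ in high dimension. By Theorem 5.2, $3n+4$ matvecs suffice. With separate probes, $n^2/120$ are necessary. The hard matrices are rotationally invariant, so the quadratic loss in the block Krylov simulation of [6] cannot be avoided.

## 6. Conclusion

Samples can share matvecs, and the optimal cost of variance $\varepsilon^2$ in high dimension is $Wd/\varepsilon^2$ up to the factor $L^4$. On spectra of small capacity this can be far below the cost of any choice of polynomial levels.

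Three questions remain. We have not found the best power of $L$ in Theorem 3.4, and its threshold on $q$ is not explicit. Our lower bounds require $d\ge C_*q^7$. Finally, the recurrence in Lemma 3.1 can produce very large intermediate vectors, so our results concern matvec complexity in exact arithmetic. How much of the saving survives in fixed precision is open.

## References

[1] E. Hallman and D. Troester, *A multilevel approach to stochastic trace estimation*, arXiv:2103.10516.

[2] M. F. Hutchinson, *A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines*, Comm. Statist. Simulation Comput., 18 (1989).

[3] M. B. Giles, *Multilevel Monte Carlo methods*, Acta Numer., 24 (2015).

[4] K. Wimmer, Y. Wu, and P. Zhang, *Optimal query complexity for estimating the trace of a matrix*, arXiv:1405.7112.

[5] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, SOSA, 2021.

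[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[8] C. Musco, C. Musco, R. Shah, J. Urschel, and N. West, *Spectral density estimation for normal matrices*, arXiv:2605.31430.

[9] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955.

[10] K. M. Soodhalter, *Block Krylov subspace recycling for shifted systems with unrelated right-hand sides*, arXiv:1412.0393.

[11] A. Jameson, *Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix*, SIAM J. Appl. Math., 16 (1968).

[12] B. N. Datta and Y. Saad, *Arnoldi methods for large Sylvester-like observer matrix equations, and an associated algorithm for partial spectrum assignment*, Linear Algebra Appl., 154–156 (1991).

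[13] J. Tromp and E. Bachmann, *Source encoding for adjoint tomography*, Geophys. J. Int., 218 (2019).

[14] E. M. Dyn'kin, *The pseudoanalytic extension*, J. Anal. Math., 60 (1993).

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms, 49 (2016).

[17] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995).

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[19] R. Bhatia, *Matrix Analysis*, Springer, 1997.
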